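# A Complexity Dichotomy for Overbooking with Substitutable Inventory Classes

Claude

*Autonomous unpublished manuscript*

Karaesmen and van Ryzin (2004) showed that expected net revenue in their overbooking model is submodular and componentwise concave whenever survivals have the semigroup property. For Poisson survivals they gave an algorithm with a local convergence guarantee. We determine when a global guarantee is possible. We allow arbitrary substitution costs and any integer-valued semigroup of finite, positive mean that is common to all reservation classes.

If overbooking levels are continuous and customers show up in parties of geometric size, the objective is jointly concave. If levels are integers and every reservation brings exactly one customer, or every reservation brings exactly two, the problem reduces to matching. For every other semigroup, including the binomial with any fixed survival probability in $(0,1)$, the optimal net revenue is NP-hard to approximate within some constant factor, even with no reservations on hand. With continuous levels, each hard semigroup also has instances with nonglobal local maxima. If its party sizes are bounded, these can earn only $O(1/n)$ of the optimum with $n$ classes.

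*Subject classifications:* Transportation: overbooking, yield management. Analysis of algorithms: computational complexity.

## 1. Introduction

An airline, hotel, or rental company that oversells one kind of inventory can often serve the excess customers with another. Its overbooking levels should therefore be chosen jointly. Karaesmen and van Ryzin (2004) modeled this decision with two periods: reservations are accepted, and then the surviving customers are assigned to inventory by a transportation problem. Their structural theorem holds for any cancellation model with the semigroup property, and their stochastic gradient algorithm converges to the set of Kuhn–Tucker points. They stress that this guarantee is only local.

In this paper, we ask how far these results can be strengthened. The semigroup property covers the binomial and Poisson models, and also models in which families or groups show up together. The structural theorem treats all of these alike, but they behave very differently. With continuous levels, a global guarantee holds for just one family, the stuttering Poisson distributions of inventory theory (Galliher et al. 1959). Any other party size distribution, however close to that family, creates false local maxima and makes the problem hard to approximate.

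Much later work on overbooking concerns policies that perform well when capacity and demand are large; see Kunnumkal et al. (2012) and Freund and Zhao (2023). General submodular, componentwise concave functions are hard to maximize (Bian et al. 2017), but this says nothing about the functions that a given cancellation model produces. Katriel et al. (2008) prove hardness for two-stage matching problems in which edges are bought in advance. Ekbatani et al. (2026) prove APX-hardness for assigning drivers, who may decline, to riders; like us, they reduce from independent sets in cubic graphs. In our problem the first-period decisions are subject only to lower bounds, and one prescribed survival law must serve for all classes. We know of no earlier hardness result for this model.

Our positive result rests on two earlier ideas. Dughmi et al. (2016) showed that Poisson rounding makes gross substitutes valuations concave, and concavity for Poisson survivals is essentially their result. Dütting et al. (2026) showed that weighted matching with Poisson arrivals has the same expected optimum as a transportation problem with exponential demands. We prove and use a discrete counterpart of that identity.

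The paper proceeds as follows. Section 2 gives the model. In §3 we identify the continuous models for which the objective is always concave, and construct false local maxima for all the others. In §4 we prove the main result, which classifies every model as tractable or hard to approximate. We also find the best possible guarantee of a standard form for the binomial model with reservations on hand. Section 5 gives an example, and §6 concludes.

## 2. Model and Formulation

There are $n$ reservation classes. Class $i$ has $x_i$ reservations on hand, unit revenue $r_i$, and refund $q_i$. We choose overbooking levels $u\ge x$, and then $Z_i(u_i)$ customers of class $i$ show up, independently across classes. The objective is

$$G(u)=\sum_i r_i(u_i-x_i)-\sum_i q_i\big(u_i-E Z_i(u_i)\big)+E\,V_0(Z(u)),$$

where $V_0$ is the value of the service period.

### 2.1. Cancellation Models

The semigroup property says that $Z_i(u+v)$ is distributed as the sum of independent copies of $Z_i(u)$ and $Z_i(v)$. We assume throughout that survivals are nonnegative integers with finite, positive mean per reservation. There are then two kinds of model.

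**Continuous models.** Levels are real, and $Z_i(u)$ is the total size of a Poisson$(p_iu)$ number of *parties*. The party sizes are independent copies of an integer $S\ge1$. There are no other possibilities, because an infinitely divisible law on the nonnegative integers is compound Poisson (Feller 1968, §XII.2). We call $S$ *geometric* if $P(S>k)=\theta^k$ for all $k\ge0$ and some $0\le\theta<1$. This is the stuttering Poisson model, and $\theta=0$ is the Poisson model.

**Discrete models.** Levels are integers, and $Z_i(u)$ is the sum of $u$ independent copies of an integer $S\ge0$. The binomial model has Bernoulli $S$.

A *model* consists of one of these kinds and a law for $S$. Except in §4.4, all classes use the same law. The rates $p_i$ of a continuous model may differ.

### 2.2. The Service Period

Capacities are integers, and we split the inventory into a set $J$ of unit *seats*. Assigning a class $i$ customer to seat $j$ yields $a_{ij}$. Denying service, which is always possible, yields $a_{i0}$.

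Put $w_{ij}=(a_{ij}-a_{i0})^+$, and say that class $i$ *can use* seat $j$ if $w_{ij}>0$. Let $W(z)$ be the maximum weight of a matching of customers to seats when $z_i$ customers of class $i$ are present. Then $V_0(z)=\sum_i a_{i0}z_i+W(z)$. Since $EZ_i(u_i)$ is linear in $u_i$, dropping the constant $-r\cdot x$ gives

$$G(u)=E\,W(Z(u))-d\cdot u \tag{1}$$

for a vector $d$. We assume $d>0$, since $G$ is nondecreasing in $u_i$ if $d_i\le 0$.

Conversely, every $w\ge0$ and $d>0$ arise in this way. Take $a_{i0}=-M$, $a_{ij}=w_{ij}-M$, $q_i=0$, and $r_i=M\,EZ_i(1)-d_i$, with $M$ large. We therefore specify an *instance* by rational data $(w,d,x)$. Weights not mentioned in a construction are zero.

In a continuous model we rescale $u_i$ and $d_i$ so that $p_i=1$. With $e_i$ the $i$th unit vector and $S$ independent of $Z(u)$, we have

$$\partial_iG(u)=E\big[W(Z(u)+Se_i)-W(Z(u))\big]-d_i. \tag{2}$$

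The function $W$ is bounded and nondecreasing. By Lemmas 1 and 2 of Karaesmen and van Ryzin (2004), it has *diminishing returns*: $W(z+e_i)-W(z)$ is nonincreasing in $z$.

## 3. Structural Properties

### 3.1. The Service Period Value Function

The first lemma is the argument of Dughmi et al. (2016) in our setting. A proof is in the appendix.

**Lemma 1.** *Let $\Pi(y)$ have independent Poisson coordinates with means $y_i$. For each integer vector $z\ge0$, the function $y\mapsto EW(z+\Pi(y))$ is concave on $y\ge0$.*

The next lemma says that geometric parties behave like single customers who face a random subset of the seats. Consider $k$ parties, each with its own row of weights. Write $W(z,R)$ for the optimal weight when party $i$ has $z_i$ members and only the seats in $R$ are available.

**Lemma 2.** *Let $\mathbf S=(S_1,\dots,S_k)$ be independent geometric sizes with parameter $\theta$. Let $R$ contain each seat of $J$ independently with probability $1-\theta$. Then*

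$$E\,W(\mathbf S,J)=\frac{E\,W(\mathbf 1,R)}{1-\theta}.$$

*Proof.* By continuity, we may assume that the weights are positive and linearly independent over the rationals. For $z\ge\mathbf 1$ and $\mu\ge 0$, define

$$\mu_i(z,R)=W(z,R)-W(z-e_i,R),\qquad \lambda_j(\mu)=\max_i\,(w_{ij}-\mu_i)^+.$$

Weak duality gives, for all $z,\mu\ge0$,

$$W(z,R)\le\sum_i z_i\mu_i+\sum_{j\in R}\lambda_j(\mu). \tag{3}$$

In an assignment problem, the marginal contributions of one side form part of an optimal dual solution (Leonard 1983). Thus (3) is an equality when $z=\mathbf 1$ and $\mu=\mu(\mathbf 1,R)$.

We claim that $\mu(\mathbf S,J)$ and $\mu(\mathbf 1,R)$ have the same law. We count the seats that would improve a given matching, as in sampling arguments for linear programs (Gärtner and Welzl 2001).

Fix $R_0\subseteq J$ and put $\mu=\mu(\mathbf 1,R_0)$. Let $M$ be the unique optimal matching for $(\mathbf 1,R_0)$, and let $M_i$ be the optimal matching without party $i$. Let $I$ and $B$ be the parties and seats covered by $M$.

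If $i\notin I$, then $\mu_i=0$. If $i\in I$, then $\mu_i=w(M)-w(M_i)$ is an integer combination of weights, and the only weight from row $i$ in it is that of $i$'s edge in $M$. By linear independence, $\mu$ determines $M$.

Put $A=\{j\in J\setminus B:\lambda_j(\mu)>0\}$. If $\mu(\mathbf 1,R)=\mu$, then $M$ is optimal for $R$. So $B\subseteq R$, and complementary slackness gives $A\cap R=\emptyset$. Hence

$$P\big(\mu(\mathbf 1,R)=\mu\big)\le(1-\theta)^{|I|}\theta^{|A|}. \tag{4}$$

Now give each seat $j\in A$ to a party attaining the maximum in $\lambda_j(\mu)$. Call this assignment $Y$, and let party $i$ receive $n_i$ seats. Suppose that

$$z_i=n_i+1\quad(i\in I),\qquad z_i\ge n_i+1\quad(i\notin I). \tag{5}$$

Since $A\cap R_0=\emptyset$, the assignments $M\cup Y$ and $M_i\cup Y$ are feasible for $z$ and $z-e_i$, respectively. The first has weight $\sum_l z_l\mu_l+\sum_{j\in J}\lambda_j(\mu)$, and the second has weight smaller by $\mu_i$. Both are optimal by (3), so $\mu(z,J)=\mu$.

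The probability that $\mathbf S$ satisfies (5) is exactly the right side of (4). Thus every value of $\mu(\mathbf 1,R)$ is at least as likely to be taken by $\mu(\mathbf S,J)$. Probabilities sum to one, so the claim follows.

Finally, adding a new seat $j$ raises $W(z,R)$ by $\lambda_j(\mu(z,R))$. The new seat is retained in $R$ with probability $1-\theta$. By the claim, adding it to $J$ raises both sides of the asserted identity equally. Induction on $|J|$ completes the proof. $\square$

### 3.2. The Expected Value Function

Fix a continuous model. With $S,S'$ independent party sizes, define

$$\ell_i=EW(Se_i),\qquad K_{ij}=\ell_i+\ell_j-EW(Se_i+S'e_j).$$

Thus $K_{ij}$ is the expected loss when two parties compete for seats. The next estimate is proved in the appendix. Its error is linear in $n$, which will matter in §4.

**Lemma 3.** *Suppose all weights are at most $\Delta$, and each class can use at most $\Delta$ seats and shares seats with at most $\Delta$ classes, itself included. If $0\le u_i\le t$ for all $i$, then*

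$$\big|EW(Z(u))-\ell\cdot u+\tfrac12u^{T}Ku\big|\le3\Delta^4nt^3.$$

**Theorem 1.** *For a continuous model, the following are equivalent:*

*(i) $S$ is geometric.*

*(ii) $G$ is jointly concave in every instance.*

*(iii) In every instance with $x=0$, every local maximum of $G$ is global.*

*Moreover, if $S$ is bounded and not identically one, then for all large even $n$ there is an instance with $n$ classes and $x=0$ that has a local maximum worth at most $C/n$ times the optimum. The constant $C$ depends only on the law of $S$.*

*Proof.* Suppose $S$ is geometric. Conditioning on the numbers of parties and applying Lemma 2 gives

$$EW(Z(u))=(1-\theta)^{-1}E\,W(\Pi(u),R).$$

This is concave by Lemma 1, so (i) implies (ii). Clearly (ii) implies (iii).

Now suppose $S$ is not geometric, and put $T_k=P(S\ge k)$. There is an $s\ge2$ with

$$T_s>0,\qquad T_s^2\ne T_{s-1}T_{s+1}, \tag{6}$$

since otherwise induction would give $T_k=T_2^{k-1}$ for all $k$.

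*The block.* A block has two common seats, $L\ge3$ classes of type A, and $L$ classes of type B. Every class can use the common seats. In addition, each type A class has $s-2$ seats of its own, and each type B class has $s-1$. All these seats have weight 1, except that one own seat of each type B class, its *premium seat*, has weight 2.

The weight of a matching is the number of filled seats plus the number of filled premium seats. Both numbers can be maximized at once, because an augmenting path never vacates a seat.

Two parties of sizes $S,S'$ with seat sets $U,U'$ can fill

$$\min\big\{\min(S,|U|)+\min(S',|U'|),\ |U\cup U'|\big\}$$

seats. The number lost through competition is therefore

$$\big(|U\cap U'|-(|U|-S)^+-(|U'|-S')^+\big)^+. \tag{7}$$

When $|U\cap U'|=2$, its mean is $T_{|U|}T_{|U'|-1}+T_{|U|-1}T_{|U'|}$. So for distinct classes of types AA, BB, and AB, the entries of $K$ are

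$$\kappa_A=2T_{s-1}T_s,\qquad \kappa_B=2T_sT_{s+1},\qquad \kappa=T_s^2+T_{s-1}T_{s+1}.$$

The construction rests on the identity

$$\kappa^2-\kappa_A\kappa_B=\big(T_s^2-T_{s-1}T_{s+1}\big)^2>0. \tag{8}$$

Expression (7) is nondecreasing in $|U\cap U'|$. Also, two parties of the same type B class compete for its premium seat. Hence the diagonal entries of $K$ are $\kappa_A+\eta_A$ and $\kappa_B+\eta_B$, where $\eta_A\ge0$ and $\eta_B\ge1$ do not depend on $L$. Put

$$k_A=\kappa_A+\eta_A/L>0,\qquad k_B=\kappa_B+\eta_B/L>0,\qquad \rho=\kappa/\sqrt{k_Ak_B}.$$

By (8), we can fix $L$ so that $\rho>1$.

*The costs.* For $\zeta>0$, let $\beta_i=\sqrt{k_A}$ for type A and $\beta_i=(1+\zeta)\sqrt{k_B}$ for type B. For small $\tau>0$, choose one positive rational cost for each type so that

$$|d_i-\ell_i+\tau\beta_i|\le\tau^2. \tag{9}$$

By Lemma 3, as $\tau\to0$ the function $\tau^{-2}G(\tau y)$ converges to $g(y)=\beta\cdot y-\frac12y^TKy$, uniformly on bounded sets of $y\ge0$.

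Let $\bar y_A,\bar y_B$ be the averages of $y$ over the two types, and put $Y_A=L\sqrt{k_A}\,\bar y_A$ and $Y_B=L\sqrt{k_B}\,\bar y_B$. Expanding the quadratic form gives

$$g(y)=\tfrac12+\zeta Y_B-\tfrac12(Y_A+Y_B-1)^2-(\rho-1)Y_AY_B-\tfrac12D(y), \tag{10}$$

where

$$D(y)=\eta_A\sum_{i\text{ of type A}}(y_i-\bar y_A)^2+\eta_B\sum_{i\text{ of type B}}(y_i-\bar y_B)^2.$$

We single out two points that are constant on each type:

- *State A* has $(Y_A,Y_B)=(1,0)$ and $g=\frac12$.
- *State B* has $(Y_A,Y_B)=(0,1+\zeta)$ and $g=\frac12(1+\zeta)^2$.

*The local maximum.* Take $\zeta=(\rho-1)/4$. On the compact set $\Omega=\{y\ge0:|Y_A-1|\le\frac12,\ Y_B\le\frac12\}$, (10) gives

$$g(y)\le\tfrac12-\zeta Y_B-\tfrac12(Y_A+Y_B-1)^2.$$

So the maximum of $g$ on $\Omega$ is $\frac12$, and $g<\frac12$ on the boundary of $\Omega$ relative to the orthant. For small $\tau$, a maximizer of $G$ on $\tau\Omega$ is therefore a local maximum on the orthant. The ratio of its value to that of state B tends to

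$$(1+\zeta)^{-2}=16/(\rho+3)^2<1. \tag{11}$$

Hence (iii) fails.

If $S$ is bounded and not identically one, let $s$ be its largest value. Then (6) holds and $\kappa_B=0$. So $\rho^2$ is at least a constant times $L=n/2$, and (11) gives the last assertion. $\square$

A type A party tends to need a different number of common seats than a type B party, so the two types fit together poorly. This makes it better to book only one type, and either choice can be locally optimal. Geometric sizes escape because they are memoryless: once a party overflows its own seats, the size of the overflow does not depend on how many own seats it had.

## 4. Optimization

False local maxima do not rule out a better algorithm. The next theorem does, unless P = NP. Call a model *exceptional* if it is continuous with geometric $S$, or discrete with $S\equiv1$ or $S\equiv2$.

**Theorem 2.** *Fix a model as in §2.1.*

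*(a) If it is exceptional and discrete, optimal levels can be found in time polynomial in $|J|$ and the input length. If it is exceptional and continuous, a stochastic gradient algorithm finds $u$ with $EG(u)\ge\max G-\varepsilon$. The number of iterations is polynomial in $n$, $|J|$, $1/\varepsilon$, and the largest of the numbers $w_{ij},d_i,1/d_i$.*

*(b) If it is not exceptional, there is a $\delta>0$ such that approximating $\max G$ within a factor $1-\delta$ is NP-hard. This holds even if $x=0$, the weights and costs come from a fixed finite set, and the graph of usable class–seat pairs has bounded degree. The constant $\delta$, the finite set, and the degree bound depend only on the model.*

For part (b), let $\alpha(\Gamma)$ be the independence number of a graph $\Gamma$. There is an $\varepsilon_0>0$ such that, given a 3-regular graph on $N$ vertices and $k\le N$, it is NP-hard to distinguish $\alpha(\Gamma)\ge k$ from $\alpha(\Gamma)\le k-\varepsilon_0N$ (Alimonti and Kann 2000, Chlebík and Chlebíková 2006).

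It suffices to build an instance with

$$\big|\max G-C_1N-C_2\,\alpha(\Gamma)\big|\le C_2\varepsilon_0N/4, \tag{12}$$

where $C_1\ge0$ and $C_2>0$ depend only on the model. Indeed, for $\delta=C_2\varepsilon_0/(4C_1+4C_2)$, the approximate values in the two cases are then separated by at least $C_2\varepsilon_0N/4$.

### 4.1. The Exceptional Models

Suppose $S\equiv2$. Form a graph whose vertices are the seats, a pendant vertex for each seat, and the customers on hand (at most $|J|$ per class are needed). Its edges are as follows:

- Seats $j$ and $j'$ are joined with weight $\max_i(w_{ij}+w_{ij'}-d_i)$.
- Seat $j$ is joined to its pendant vertex with weight $\max_i(w_{ij}-d_i)$.
- A class $i$ customer on hand is joined to seat $j$ with weight $w_{ij}$.

Edges of the first two kinds represent new reservations that fill two seats or one. A new reservation that fills none is never useful. So a maximum weight matching (Edmonds 1965) solves the problem. For $S\equiv1$, omit the edges of the first kind.

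In the geometric case, $G$ is concave by Theorem 1. Comparison with $u=x$ shows that an optimum lies in the box $0\le u_i-x_i\le|J|\max w/d_i$. Equation (2) gives an unbiased gradient estimate whose $i$th coordinate is at most $|J|\max w+d_i$ in absolute value. This is the difference gradient of Karaesmen and van Ryzin, with a party added in place of a customer.

For a concave function on a box of diameter $D$, with gradient estimates of norm at most $M$, the average of $k$ projected iterates with step size $D/(M\sqrt k)$ has expected error at most $DM/\sqrt k$ (Nemirovski et al. 2009). This proves part (a).

### 4.2. Hardness for Continuous Models

Suppose $S$ is not geometric. Take one block from the proof of Theorem 1 for each vertex of $\Gamma$. For each edge, pick a previously unpicked type B class in each of its two blocks, and merge their premium seats into one. Call these two classes *linked*. Use the costs (9), with $\zeta$ and $\tau$ chosen below.

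Merging changes neither $\ell$ nor the entries of $K$ within a block. Between blocks, $K_{ij}\ge1$ for linked classes and $K_{ij}=0$ otherwise. Writing $y^v$ for the coordinates of block $v$, we have

$$Q(y):=\beta\cdot y-\tfrac12y^TKy=\sum_v g(y^v)-\sum_{\{i,j\}\text{ linked}}K_{ij}y_iy_j.$$

*Step 1: the maximum of $Q$.* Put $\gamma=\zeta+\zeta^2/2$ and $\xi=1/(2L\sqrt{k_B})$. By (10),

$$g\le\tfrac12+\max_t\{\zeta t-\tfrac12(t-1)^2\}=\tfrac12+\gamma.$$

Suppose a block has $g(y)>\frac12$ and $\zeta\le\frac14$. Each subtracted term in (10) is then smaller than $\zeta Y_B$, so

$$Y_A<\frac{\zeta}{\rho-1},\qquad (Y_A+Y_B-1)^2<2\zeta Y_B,\qquad D(y)<2\zeta Y_B.$$

The second inequality forces $Y_B<2$. As $\zeta\to0$, every type B coordinate of such a $y$ therefore tends to $2\xi$, uniformly in $y$. Fix $\zeta$ so small that all these coordinates are at least $\xi$, and also $\gamma\le\xi^2$.

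Given $y\ge0$, let $X=\{v:g(y^v)>\frac12\}$, and let $e(X)$ count the edges inside $X$. Each such edge costs at least $\xi^2\ge\gamma$. Deleting one endpoint of each leaves an independent set, so

$$Q(y)\le N/2+\gamma\big(|X|-e(X)\big)\le N/2+\gamma\,\alpha(\Gamma).$$

Equality holds when a maximum independent set is in state B and all other blocks are in state A.

*Step 2: optimal levels are of order $\tau$.* At least one class $i$ party is present with probability $1-e^{-u_i}$. Diminishing returns, (2), and (9) then give

$$\partial_iG(u)\le\tau\beta_i+\tau^2-(1-e^{-u_i})K_{ii}.$$

Choose a constant $\hat y\ge\max_i2(\beta_i+1)/K_{ii}$ that also bounds the coordinates of states A and B. If $\tau\le\min(1,1/\hat y)$, the derivative is negative whenever $u_i\ge\tau\hat y$. So $G$ attains its maximum in the box $0\le u_i\le\tau\hat y$.

*Step 3: comparison.* On this box, Lemma 3 and (9) give $|G(\tau y)-\tau^2Q(y)|\le C'N\tau^3$, with $C'$ independent of $\Gamma$ and $\tau$. Thus

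$$\big|\max G-\tau^2\big(N/2+\gamma\,\alpha(\Gamma)\big)\big|\le C'N\tau^3.$$

Any sufficiently small constant $\tau$ gives (12), with $C_1=\tau^2/2$ and $C_2=\tau^2\gamma$.

### 4.3. Hardness for Discrete Models

Create one seat for each edge of $\Gamma$. Create one class for each vertex, with weight 1 on its three edge seats.

**Constant $S\equiv s\ge3$.** Give each vertex class $s-3$ seats of its own, of weight 1, and cost $s-\frac12$. Then $G(u)$ equals $\frac12\sum_vu_v$ minus the number of customers denied service. If a customer is denied, removing one reservation of that class increases $G$. So an optimal $u$ is the indicator of an independent set, and $\max G=\alpha(\Gamma)/2$.

**Nonconstant $S$.** Let $s\ge0$ be the smallest value of $S$, and let $\sigma=P(S\ge1)$. Fix an integer $h\ge1$ such that

$$\pi:=P(S=s)^h\le\sigma^2\varepsilon_0/48.$$

Choose $\sigma'\in[\sigma^2/2,\sigma^2]$ so that $d_v=\pi(3\sigma-\sigma')$ is rational. This is the cost of each vertex class.

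We add a class for each edge $e$, whose role is to occupy seat $e$ most of the time. It has weight $\Lambda\ge1$ on seat $e$ and on $hs$ seats of its own. Let $O=\{e:z_e\le hs\}$, and let $W_O$ be the maximum number of vertex customers who can be seated in $O$. Since $\Lambda\ge1$,

$$W(z)=\Lambda\sum_e\min(z_e,hs+1)+W_O.$$

*Step 1: forcing $u_e=h$.* Put $\chi(z)=\min(z,hs+1)$ and $f(t)=E\chi(Z(t))$. For $t\ge1$, with $Y=Z(t-1)$, $S$, and $S'$ independent,

$$f(t+1)-2f(t)+f(t-1)=E\big[\chi(Y+S+S')-\chi(Y+S)-\chi(Y+S')+\chi(Y)\big].$$

The integrand is never positive. For $t=h$, it is negative when $Y=(h-1)s$ and $S,S'>s$, an event of positive probability. So $f$ is concave, and strictly so at $h$.

Choose a rational $\lambda$ strictly between $f(h+1)-f(h)$ and $f(h)-f(h-1)$. Then $\lambda>0$, and $f(t)-\lambda t$ is larger at $h$ than at every other nonnegative integer by some margin $m_0>0$. Take an integer $\Lambda>1/m_0$, and set $d_e=\Lambda\lambda$.

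Changing $u_e$ affects $W_O$ only through whether $e\in O$, and so changes it by at most 1. Hence every optimal solution has $u_e=h$ for all $e$. Each edge then lies in $O$ independently with probability $\pi$.

*Step 2: the vertex classes.* Let $C_O$ count the edges in $O$ that have a surviving customer at an endpoint. Clearly $W_O\le C_O$. Those counted edges that touch no other edge of $O$ can all be filled at once. Since there are $3N/2$ edges and each touches four others,

$$0\le EC_O-EW_O\le6N\pi^2.$$

Put $\psi(t)=\sigma t-1+(1-\sigma)^t$, with $0^0=1$. Then

$$EC_O-\sum_vd_vu_v=\pi\Big[\sigma'\sum_vu_v-\sum_{\text{edges }vv'}\psi(u_v+u_{v'})\Big].$$

We have $\psi(0)=\psi(1)=0$. For $t\ge2$,

$$\psi(t)-\psi(t-1)=\sigma-\sigma(1-\sigma)^{t-1}\ge\sigma^2\ge\sigma'.$$

So if an edge has $u_v+u_{v'}\ge2$, removing one of these reservations does not decrease the bracket. The maximum of the bracket is therefore $\sigma'\alpha(\Gamma)$.

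This gives (12) with $C_1=\frac32\Lambda(f(h)-\lambda h)$ and $C_2=\pi\sigma'$, because $6\pi^2\le C_2\varepsilon_0/4$. The proof of Theorem 2 is complete. $\square$

### 4.4. The Poisson Approximation

The Poisson model is tractable, while the binomial model that it approximates is hard. We now show that a randomized form of the approximation is, in one precise sense, the best available method.

Consider binomial survivals with probabilities $p_i$. For a vector $v$ of additional reservations, put

$$\Phi(v)=EW(Z(x+v))-EW(Z(x)).$$

The *gain* $G(x+v)-G(x)$ equals $\Phi(v)-d\cdot v$. Following the form of guarantee in Sviridenko et al. (2017), say that a randomized algorithm *achieves* $\phi$ if its expected gain is at least

$$\max_v\{\phi\,\Phi(v)-d\cdot v\}-\varepsilon.$$

Its running time must be polynomial in the input length, $\sum_i x_i$, and the quantities in Theorem 2(a).

The constant below was found by Barman et al. (2021) for a coverage problem with a cardinality constraint. Like theirs, our lower bound derives from Feige (1998).

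**Theorem 3.** *Let $p\in(0,1)$ be rational, and put $\phi(p)=(1-e^{-p})/p$. If all $p_i\le p$, then $\phi(p)$ is achievable. If reservations on hand are allowed, no larger constant is achievable unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even when all $p_i=p$.*

*Proof.* Accept a random vector $\Pi(y)$ of additional reservations. Their survivors are exactly Poisson with means $p_iy_i$. By Lemma 1, the expected gain $E\Phi(\Pi(y))-d\cdot y$ is concave in $y$, so it can be maximized within $\varepsilon$ as in §4.1.

It remains to show that $E\Phi(\Pi(v))\ge\phi(p)\Phi(v)$ for integer $v$. Replace each reservation in $v$ by a Poisson(1) batch. A class $i$ batch has a survivor with probability $1-e^{-p_i}\ge p_i\phi(p)$. So the batches do at least as well as keeping each survivor of $v$ independently with probability $\phi(p)$. Add these survivors one at a time. By diminishing returns, each contributes in expectation at least $\phi(p)$ times its original marginal value. This proves the first assertion.

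For the second, we use a result of Feige et al. (2004). Given subsets of an $M$-element set and an integer $k$, it is NP-hard, for any fixed $t_0,\varepsilon>0$, to distinguish two cases:

- *Yes:* $k$ of the subsets partition the set.
- *No:* any $l\le t_0k$ subsets cover at most a fraction $1-(1-1/k)^l+\varepsilon$ of it.

Bounded $k$ can be handled by enumeration. Taking $k$ and $t_0$ large and renaming $\varepsilon$, we may assume that the second bound is $1-e^{-l/k}+\varepsilon$ and holds for all $l$.

Let $h$ be the least integer with $\pi:=(1-p)^h\le\varepsilon/M$. Put $H=1/(M\pi)$, which is at most $1/(\varepsilon(1-p))$. Each element has a seat and a class, with weight $H$ on that seat, cost $H$, and $h$ reservations on hand. Further reservations in these classes never increase the gain. Each subset has a class with nothing on hand and weight $H$ on the seats of its elements. Its cost is a rational $d$ with $0\le kd-pe^{-p}\le\varepsilon$.

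Let $O$ be the set of seats whose reservations on hand all cancel. The number of seats in $O$ that subset customers can fill is at most the number they cover, and falls short of it by at most $|O|(|O|-1)$. So for $v$ supported on the subset classes, $\Phi(v)$ is at most the expected fraction of elements covered by surviving subsets. It falls short of that fraction by at most $HM^2\pi^2\le\varepsilon$.

In the Yes case, the partition has $\Phi\ge p-\varepsilon$. An algorithm achieving $\phi\in(\phi(p),1]$ then has expected gain at least $\phi p-pe^{-p}-3\varepsilon$.

In the No case, Jensen's inequality bounds the gain from $tk$ reservations by

$$1-e^{-pt}+\varepsilon-tpe^{-p}\le\phi(p)\,p-pe^{-p}+\varepsilon,$$

since the left side is largest at $t=1$.

For small $\varepsilon$, the two bounds differ by a positive constant. Gains never exceed 1, so in the Yes case the algorithm beats their midpoint with constant probability. Repeating it, and estimating the gains by simulation, distinguishes the cases in randomized polynomial time. $\square$

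## 5. An Example

Take a continuous model in which a party is a couple with probability $t>0$ and a single traveler otherwise. Then $s=2$ in (6). A type A class can use only the two common seats, and a type B class also has its premium seat. From (7),

$$\kappa_A=2t,\qquad\kappa_B=0,\qquad\kappa=t^2,\qquad\eta_A=0,\qquad\eta_B=1+t^2.$$

Hence $\rho^2=t^3L/(2+2t^2)$.

For $t=1$, a false local maximum appears at $L=5$, with ten classes and seven seats. For $t=\frac12$, one appears at $L=21$. For any $t>0$, its share (11) of the optimal revenue tends to zero as $L$ grows.

Thus an arbitrarily small proportion of couples destroys the global guarantee of the Poisson model. Adding parties of three, four, and so on in geometric proportions restores it.

## 6. Conclusions

For a common integer-valued survival semigroup with continuous levels, the structural theorem of Karaesmen and van Ryzin extends to joint concavity in all instances exactly when survivals are stuttering Poisson. That family lets a modeler represent group cancellations and keep a global guarantee. Outside it and two deterministic models, there is no polynomial-time approximation scheme for the optimal value unless P = NP.

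These are worst-case results. Our hard instances have many classes, small capacities, and irregular substitution patterns, and the gap $\delta$ in Theorem 2 is small. We have not settled the complexity of nested upgrades or consecutive flights, nor treated survivals that take noninteger values.

## Appendix

### A.1. Proof of Lemma 1

Differentiating the Poisson probabilities twice shows that the Hessian is $-EH(z+\Pi(y))$, where

$$H_{ab}(z)=W(z+e_a)+W(z+e_b)-W(z+e_a+e_b)-W(z).$$

These entries are nonnegative by diminishing returns. We claim that $H_{ab}\ge\min(H_{ac},H_{bc})$ for all classes $a,b,c$, not necessarily distinct.

Regard $a,b,c$ as three distinct additional customers. Give every customer a private seat of weight zero, so that all are matched. Let $M$ be optimal for $z+e_a+e_b$, and let $M'$ be optimal for $z+e_c$. In the symmetric difference of $M$ and $M'$, the only customers of degree one are $a$, $b$, and $c$.

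The path starting at $a$ enters customers along edges of $M'$, so it cannot end at $b$. The paths from $a$ and $b$ are thus distinct, and at least one ends at a seat. By symmetry, suppose it is the path from $a$. Exchanging the two matchings along it gives

$$W(z+e_a+e_b)+W(z+e_c)\le W(z+e_b)+W(z+e_a+e_c).$$

This says $H_{ab}\ge H_{ac}$, which proves the claim.

For each $t>0$, the relation $H_{ab}\ge t$ is therefore symmetric and transitive. Its indicator matrix consists of disjoint all-ones diagonal blocks and zeros, so it is positive semidefinite. Integrating over $t>0$ shows that $H$ is positive semidefinite. $\square$

### A.2. Proof of Lemma 3

Let $W_2$ be the sum of the stand-alone values of the parties present, minus the sum of the competition losses over all unordered pairs of them. The expected number of ordered pairs of distinct parties from classes $i$ and $j$ is $u_iu_j$, also when $i=j$. Hence $EW_2=\ell\cdot u-\frac12u^TKu$.

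Join two parties if their classes share a seat. Both $W$ and $W_2$ are additive over the components of this graph, and they agree on components with at most two parties.

Every stand-alone value and every pair loss lies in $[0,\Delta^2]$, and $W$ lies between zero and the sum of the stand-alone values. So on a component with $k\ge3$ parties and $e$ edges,

$$|W-W_2|\le\Delta^2\max(k,e).$$

Every party and every edge of such a component lies on a two-edge path. Thus $\max(k,e)$ is at most three times the number of these paths. The expected total number of two-edge paths is at most $n\Delta^2t^3$, and the bound follows. $\square$
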